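# Limits of Exposure Mappings as Side Information under Incomplete Treatment Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi (2018) showed that under monotone treatment effects, an exposure mapping can serve as side information. His one-sided confidence bound for the outcome under full treatment stays valid when the mapping is wrong, and is within $O(N^{-1/2})$ of the truth when it is right. We show that this guarantee cannot be extended to the expected outcome of a rollout that reaches each unit independently with a fixed probability $q<1$, and we find what replaces it. Outcomes lie in $[0,1]$ and are nondecreasing in every treatment, and the proposed neighborhoods have bounded overlap.

In the first part, the experiment is Bernoulli with fixed probability $\rho<q$. We find the exact supremum of the fractions of the expected outcome that a valid lower bound can reach, with probability tending to one, when the mapping is right. It is about $0.655$ for $\rho=1/2$, $q=0.9$ and 95% confidence. For the realized outcome of the rollout, consistent prediction bounds of asymptotic level $1-\alpha$ exist exactly when the odds ratio of $q$ to $\rho$ is at least $(1-\alpha)/\alpha$.

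In the second part, we optimize over all single-wave designs. For $\alpha<1/2$, the minimax shortfall of a valid confidence bound has order $\sqrt{(\log N)/N}$. Attaining it requires a median treated fraction of $O(1/\log N)$.

**Keywords**: causal inference, interference, exposure model, monotonicity, minimax lower bound, experiment design

## 1 Introduction

Experiments on networks are often run to decide whether a treatment should be offered more widely, as with school deworming (Miguel and Kremer, 2004). The resulting program rarely reaches everyone, and the planner may not control who is missed. A standard estimand is therefore the expected average outcome when treatment is allocated at random with coverage $q$ (Hudgens and Halloran, 2008; Tchetgen Tchetgen and VanderWeele, 2012).

With a single network, inference usually rests on an exposure mapping, which specifies whose treatments matter to whom (Manski, 2013; Aronow and Samii, 2017). Building on Choi (2017), Choi (2018) showed how to use such a mapping without trusting it. Under monotone effects and regularity conditions, his one-sided bound for the outcome under full treatment is asymptotically valid whether or not the mapping is correct. If the mapping is correct, the bound has the usual root-$N$ accuracy. He also suggests that inference on expected outcomes would require a judgement about how far one actor can move the average.

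In this paper, we ask whether his guarantee extends from $q=1$ to $q<1$. One might expect that it does, since a rollout with higher coverage than the experiment should have better outcomes. We prove that it does not, for any single-wave design and any method of analysis. Under Choi's Bernoulli design, a valid bound must give up a constant fraction of the expected outcome, and we compute that fraction. Under the best design the loss is a factor $\sqrt{\log N}$ in the rate, and that design treats a vanishing share of the units. We also give a sharp threshold for predicting the realized outcome, and determine how small the influence of single actors must be for the guarantee to return. The lower bounds apply even when the data come from a model without interference.

Related work includes impossibility results under arbitrary interference (Basse and Airoldi, 2018); minimax point estimation within assumed interference models (Kandiros et al., 2026; Karwa and Airoldi, 2026); inference when unmodeled interference is sparse or decaying (Sävje et al., 2021; Leung, 2022; Sävje, 2024); and weaker estimands that need no assumptions on interference (Choi, 2021, 2024). Sävje et al. (2021) and Choi (2021) observe that one influential unit can make estimates of an expected effect inconsistent. Our lower bounds develop that idea for one-sided bounds under monotonicity, where we know of no earlier matching upper and lower bounds for $q<1$. Requiring validity on a large class and accuracy on a small one follows Low (1997). The combinatorial inequalities that we use are known, and are credited where they appear.

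Section 2 gives an example and formulates the problem. Section 3 treats Bernoulli experiments, and Section 4 gives numerical values. Section 5 optimizes the design. All proofs are in the appendices.

## 2 Motivating Example and Problem Formulation

### 2.1 Motivating Example

Suppose that a large number of schools are each dewormed with probability $1/2$. A year later, every treated school is free of infection and every untreated school is fully infected. Under monotonicity, we may conclude that full treatment would clear nearly all schools. It is tempting to conclude also that a program reaching each school with probability $0.9$ would clear at least 90% of them on average.

Now consider a second model, in which four schools lie upstream of the others. Treatment works only if all four are treated. This model produces the observed pattern with probability $1/16$, which exceeds $0.05$. The four schools could be any four, so no particular assignment can be set aside as suspicious. The two models agree about full treatment. At 90% coverage, however, the second clears only about $0.9^5\approx 0.590$ of the schools on average.

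Theorem 1 shows that this example is almost the worst case. At the 95% level, the data support a lower bound of about $0.589$ against all monotone interference.

### 2.2 Problem Formulation

There are $N$ units, with treatments $X\in\{0,1\}^N$ and outcomes $Y_i=f_i(X)$. We write $\bar X$ for the treated fraction and $\bar f=N^{-1}\sum_i f_i$. Larger outcomes are better, so Choi's upper bounds on infections become lower bounds here.

**Assumption 1.** Each $f_i:\{0,1\}^N\to[0,1]$ is nondecreasing in every coordinate.

Let $\mathcal F$ be the class of all such $f=(f_1,\ldots,f_N)$. Choi's monotonicity assumption is weaker, as it compares the observed outcomes only with those under full treatment. Our lower bounds therefore hold under his assumption too, while our upper bounds need Assumption 1.

Let $P_s$ and $E_s$ denote probability and expectation for a vector of independent Bernoulli($s$) coordinates. For a coverage level $q\in(0,1)$, the estimand is

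$$\mu=\mu(f)=E_q\bar f .$$

We also consider the realized outcome $\bar Y'=\bar f(X')$ of a rollout $X'\sim P_q$ that is independent of the experiment.

**Network/Spatial Information.** For each unit, the analyst proposes a neighborhood $\eta_i\subseteq[N]$ containing $i$.

**Assumption 2.** Each $\eta_i$ intersects at most $D$ of the neighborhoods $\eta_1,\ldots,\eta_N$, counting itself.

It follows that $|\eta_i|\le D$, and that each unit lies in at most $D$ neighborhoods. Let $\mathcal F_\eta\subseteq\mathcal F$ be the class in which each $f_i$ depends only on the treatments in $\eta_i$. These are the models for which the side information is correct. They include every monotone model without interference.

**Validity and Shortfall.** A *procedure* consists of a design and a lower bound $\mathrm{LB}=\mathrm{LB}(X,Y,\omega)$. The design is a joint distribution for $X$ and auxiliary randomness $\omega$. It may depend on the neighborhoods but not on $f$, and outcomes are observed once. A procedure is *valid* if

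$$\mathbb P_f(\mathrm{LB}>\mu)\le\alpha\qquad\text{for all } f\in\mathcal F,$$

where $\alpha\in(0,1)$. A sequence of procedures is *asymptotically valid* if the supremum of this probability over $\mathcal F$ is at most $\alpha+o(1)$. For prediction bounds, we replace $\mu$ by $\bar Y'$ in these two definitions.

We measure accuracy only when the side information is correct. The *shortfall* is

$$\sup_{f\in\mathcal F_\eta}\ \mathbb E_f(\mu-\mathrm{LB})_+ ,$$

and a sequence of procedures is *consistent* if its shortfall tends to zero. The same measure serves for prediction, because $\operatorname{Var}(\bar Y')\le D/(4N)$ on $\mathcal F_\eta$.

## 3 Methodology

Throughout this section, Assumptions 1 and 2 hold, and $D$, $\alpha$ and $0<\rho<q<1$ are fixed. The upper bounds use the Bernoulli design $X\sim P_\rho$. The lower bounds allow any designs for which $\bar X\to\rho$ in probability. We proceed as follows.

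1. Section 3.1 introduces a point estimate $\hat\mu$, and bounds it by an unobserved monotone function of the treatments.
2. Section 3.2 finds the factor by which $\hat\mu$ must be discounted, and shows that no procedure does better.
3. Section 3.3 finds when no discount is needed to predict $\bar Y'$.
4. Section 3.4 discusses limits on the influence of single actors, and other variants.

### 3.1 Point Estimate and Its Idealized Counterpart

We reweight each neighborhood from the experiment to the rollout, as Tchetgen Tchetgen and VanderWeele (2012) do for groups:

$$\hat\mu=\frac1N\sum_{i=1}^N w_iY_i,\qquad w_i=\prod_{j\in\eta_i}\Big(\frac q\rho\Big)^{X_j}\Big(\frac{1-q}{1-\rho}\Big)^{1-X_j}. \tag{1}$$

The weights have mean one and are at most $W=(q/\rho)^D$. Hence

$$\mathbb E\hat\mu=\mu\quad\text{and}\quad\operatorname{Var}(\hat\mu)\le DW/N\qquad\text{for } f\in\mathcal F_\eta. \tag{2}$$

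If $q$ were equal to 1, then $\hat\mu$ would be a Horvitz–Thompson version of Choi's estimate. For every $f\in\mathcal F$, it would be at most $N^{-1}\sum_i w_if_i(1,\ldots,1)$, which concentrates at $\mu$. So $\hat\mu-\sqrt{DW/(\alpha N)}$ would be valid, with shortfall $O(N^{-1/2})$.

For $q<1$, a function takes the place of this fixed counterfactual. Define

$$g(x)=\frac1N\sum_{i=1}^N g_i(x),\qquad g_i(x)=\mathbb E\, f_i(X'_{\eta_i},x_{-\eta_i}). \tag{3}$$

Here each unit's neighborhood follows the rollout, while all other units follow $x$. The function $g$ is nondecreasing, takes values in $[0,1]$, and satisfies $E_qg=\mu$.

**Lemma 1.** *Let $X\sim P_\rho$, let $0<\epsilon\le(q-\rho)/2$, and put $K_\epsilon=DW(1+\frac1{4\epsilon})$. For every $f\in\mathcal F$, there exist $s\in(\rho,\rho+\epsilon)$ and $s'\in(q-\epsilon,q)$ such that, on an enlarged probability space,*

$$\hat\mu\le g(V)+e\qquad\text{and}\qquad \bar Y'\ge g(V')+e',$$

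*where $V\sim P_s$ and $V'\sim P_{s'}$ are independent, and $e$ and $e'$ have second moments at most $K_\epsilon/N$.*

The values $s$ and $s'$ depend on $f$, but they appear only in the analysis.

### 3.2 Confidence Bounds for the Expected Outcome

Let $b_1,b_2,\ldots$ be independent Bernoulli($s$) variables with $0<s<1$, and let

$$G_s(u)=\mathbb P\Big(\sum_{j\ge1}2^{-j}b_j\ge u\Big),\qquad 0\le u\le1 .$$

The sum has no atoms and gives positive mass to every interval. Thus $G_s$ decreases continuously and strictly from 1 to 0. Define

$$\Psi(a)=G_q\big(G_\rho^{-1}(a)\big),\qquad \kappa=\Psi(\alpha). \tag{4}$$

Then $\Psi$ is continuous and strictly increasing, and $0<\kappa<1$.

**Theorem 1.**

1. *Let $X\sim P_\rho$. For every $c\in(0,\kappa)$, there is a constant $C=C(c,\rho,q,\alpha,D)$ such that $c\hat\mu-C/\sqrt N$ is valid for all $N$.*
2. *Consider any asymptotically valid procedures with $\bar X\to\rho$ in probability. For all $a\in(\alpha,1)$ and $t>0$,*

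$$\limsup_{N\to\infty}\ \sup_{f\in\mathcal F}\ \mathbb P_f\big(\mathrm{LB}>\Psi(a)\mu+t\big)\le\frac\alpha a .$$

Say that a sequence of procedures *certifies the fraction $c$* if $\sup_{f\in\mathcal F_\eta}\mathbb P_f(\mathrm{LB}<c\mu-t)\to0$ for every $t>0$.

**Corollary 1.** *Under the design $P_\rho$, the supremum of the fractions certified by asymptotically valid procedures is $\kappa$. In particular, no asymptotically valid sequence of procedures is consistent.*

Part 2 of the theorem holds at every $f$, so no data-generating model escapes the discount. A bound with a random limit may exceed $\kappa\mu$ some of the time, and part 2 limits how often.

### 3.3 Prediction Bounds for the Realized Outcome

A confidence bound for $\mu$ must account for rare but very bad rollouts. A prediction bound may ignore them if they are rare enough. Let

$$r(\rho,q)=\frac{\rho(1-q)}{\rho(1-q)+q(1-\rho)} .$$

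**Theorem 2.**

1. *Let $X\sim P_\rho$. Then $\sup_{f\in\mathcal F}\mathbb P_f(\hat\mu-N^{-1/4}>\bar Y')\le r(\rho,q)+o(1)$. If $r(\rho,q)<\alpha$, there is a constant $C=C(\rho,q,\alpha,D)$ such that $\hat\mu-C/\sqrt N$ is a valid prediction bound for all $N$.*
2. *Any consistent procedures with $\bar X\to\rho$ in probability satisfy*

$$\liminf_{N\to\infty}\ \sup_{f\in\mathcal F}\ \mathbb P_f(\mathrm{LB}>\bar Y')\ge r(\rho,q).$$

Both bounds in part 1 are consistent, by (2). Hence a consistent and asymptotically valid prediction bound exists under the design $P_\rho$ if and only if

$$\frac{q/(1-q)}{\rho/(1-\rho)}\ \ge\ \frac{1-\alpha}{\alpha}. \tag{5}$$

For a balanced experiment, the condition is $q\ge1-\alpha$.

### 3.4 Discussion

**Bounded influence.** The lower bounds use a few hidden units that affect everyone. Suppose the analyst is willing to limit such effects. Let $\Delta_lh(x)$ be the value of $h$ with $x_l=1$ minus its value with $x_l=0$. For $\delta\in(0,1]$, let $\mathcal F(\delta)$ consist of those $f\in\mathcal F$ with

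$$\frac1N\sum_{i=1}^N\max_x\Delta_lf_i(x)\le\delta\qquad\text{for every unit } l .$$

This holds, for example, if no unit affects more than $\delta N$ outcomes.

**Theorem 3.**

1. *Let $X\sim P_\rho$ and $\epsilon=(q-\rho)/2$. For all $N$ and $\delta$, the following bound is valid on $\mathcal F(\delta)$:*

$$\hat\mu-\frac{\delta\log(2/\alpha)}{4(q-\rho)}-\sqrt{\frac{2K_\epsilon}{\alpha N}} .$$

2. *There is $c=c(\rho,q,\alpha)>0$ with the following property. Any procedures that are asymptotically valid on $\mathcal F(\delta_N)$, with $\bar X\to\rho$ in probability, have shortfall at least $c\delta_N$ for all large $N$.*

Thus consistency is possible exactly when $\delta_N\to0$, and shortfall $O(N^{-1/2})$ is possible exactly when $\delta_N=O(N^{-1/2})$. This quantifies Choi's remark about single actors in the monotone case. Neither condition makes the average outcome concentrate. For example, take every $f_i(x)$ to be $N^{-1/2}\sum_j(x_j-q)$, truncated to $[0,1]$.

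**Overall effects.** Suppose that the outcomes $\xi_i=f_i(0,\ldots,0)$ under full control are known, with average $\bar\xi$. The proof of Theorem 1 then applies to $f-\xi$. So $\kappa$ is also the limit on the certified fraction of the overall effect $\mu-\bar\xi$.

**Planned rollouts.** If the set of units to be treated is known in advance, one can randomize within that set and regard it as full treatment. Choi's argument then applies. Our results concern rollouts whose gaps are not known when the experiment is run.

## 4 Numerical Example

Let $\rho=1/2$ and $\alpha=0.05$. Since $G_{1/2}(u)=1-u$, we have $\kappa=G_q(0.95)$. Conditioning on the first binary digit gives

$$G_q(u)=\begin{cases}q\,G_q(2u-1), & u\ge1/2,\\ q+(1-q)\,G_q(2u), & u\le1/2.\end{cases}$$

Therefore $G_q(0.95)=q^4G_q(0.2)$ and $G_q(0.2)=q(2-q)+q^2(1-q)^2G_q(0.2)$, so that

$$\kappa=\frac{q^5(2-q)}{1-q^2(1-q)^2}.$$

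Table 1 lists some values. A program that misses only 1% of the units already incurs a discount of about 4%, however large the experiment.

| Coverage $q$ | 0.6 | 0.7 | 0.8 | 0.9 | 0.95 | 0.99 |
|---|---|---|---|---|---|---|
| $\kappa$ when $\rho=1/2$ | 0.116 | 0.229 | 0.404 | 0.655 | 0.814 | 0.961 |
| Largest $\rho$ satisfying (5) | 0.073 | 0.109 | 0.174 | 0.321 | 0.500 | 0.839 |

*Table 1: Limits on confidence and prediction bounds at the 95% level.*

## 5 What can be learned with the best design?

By (4), $\kappa\to1$ as $\rho\to0$. An experiment that treats few units is unlikely to treat a hidden influential one, so its successes are more likely to carry over to the rollout. The cost is a larger sampling error. In this section we find the best compromise among all designs.

### 5.1 Definition of the Design

The design is a form of ego-cluster randomization (Saint-Jacques et al., 2019). Fix an integer $m\ge2$.

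1. Draw a virtual rollout $V\sim P_q$.
2. Independently, draw units $I_1,\ldots,I_m$ uniformly with replacement, and let $H=\eta_{I_1}\cup\cdots\cup\eta_{I_m}$.
3. Set $X_j=V_j$ for $j\in H$, and $X_j=0$ otherwise.

The bound is

$$\mathrm{LB}^{\rm ego}=\frac1m\sum_{t=1}^mY_{I_t}-\frac\lambda{\sqrt m},\qquad\lambda=1+\sqrt{\tfrac12\log(2/\alpha)} .$$

### 5.2 Upper and Lower Bounds on the Shortfall

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $mD\log m\le\alpha N/4$. Then for every $q\in(0,1)$, the bound $\mathrm{LB}^{\rm ego}$ is valid and has shortfall at most $(\lambda+1)/\sqrt m$.*

**Theorem 5.** *Let $q\in(0,1)$ and $\alpha<1/2$. There are positive constants $c,\gamma,n_0$, depending only on $q$ and $\alpha$, with the following property. Suppose that the units can be divided into $n\ge n_0$ blocks of equal size, such that each $\eta_i$ contains the block of $i$. Then every valid procedure has shortfall at least*

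$$c\sqrt{\frac{\log n}{n}} .$$

*If its design satisfies $\mathbb P(\bar X\ge\gamma/\log n)\ge1/2$, then its shortfall is at least $cn^{-1/4}$.*

Blocks of size one always satisfy the hypothesis of Theorem 5. In Theorem 4 we may take $m=\lfloor\alpha n/(4\log n)\rfloor$ with $n=N/D$, once $n$ is large. This gives the following.

**Corollary 2.** *Fix $q\in(0,1)$ and $\alpha<1/2$. For fixed $D$ and any neighborhoods satisfying Assumption 2, the smallest shortfall of a valid procedure has order $\sqrt{(\log N)/N}$. If the neighborhoods are the cells of a partition into clusters of size $D$, where $D$ may grow and $N/D\to\infty$, it has order $\sqrt{(D/N)\log(N/D)}$.*

### 5.3 Discussion

The logarithm arises only when coverage is incomplete and the mapping is not trusted. For fixed $D$, Section 3.1 gives shortfall $O(N^{-1/2})$ if $q=1$, or if validity is required only on $\mathcal F_\eta$.

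Theorems 4 and 5 match in rate but not in their constants. The constants in our upper bounds are conservative, and would not be useful in a study with a few dozen schools. We have not considered experiments with several waves of outcomes, which might allow influential units to be found.

# Supplemental Materials

## A Proof of Theorems 1–3 and Corollary 1

For $x\in\{0,1\}^k$, let $v(x)=\sum_{j\le k}2^{-j}x_j$. If $u\in(0,1)$ is a multiple of $2^{-k}$, let

$$B_u=\{x\in\{0,1\}^k: v(x)\ge u\}.$$

This set is increasing, and $P_s(B_u)=G_s(u)$. In particular, for dyadic $u$, the value $G_s(u)$ is continuous and nondecreasing in $s$.

The proofs use Lemma 1 and the three lemmas below, all of which are proven in Section A.1. Lemma 2 is a known product-measure form of the Kruskal–Katona theorem; see Ellis et al. (2017), and Bollobás and Thomason (1987) for an earlier argument of this kind.

**Lemma 2.** *Let $0<s<s'<1$ and $u\in[0,1]$, and let $A\subseteq\{0,1\}^N$ be increasing. If $P_s(A)\ge G_s(u)$, then $P_{s'}(A)\ge G_{s'}(u)$.*

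**Lemma 3.** *Let $0<s<s'<1$, and let $V\sim P_s$ and $V'\sim P_{s'}$ be independent. For every nondecreasing $g$, we have $\mathbb P(g(V)>g(V'))\le r(s,s')$.*

**Lemma 4.** *Let $J$ be a uniformly random ordered $k$-tuple of distinct units, independent of $(X,\omega,X')$.*

1. *Given $(X,\omega)$, the law of $X_J$ is within $k^2/N+k|\bar X-\rho|$ of $P_\rho$ in total variation.*
2. *For $h:\{0,1\}^N\to[0,1]$ and $B\subseteq\{0,1\}^k$,*

$$\mathbb E_J\Big(E_q\big[h(x)1_B(x_J)\big]-P_q(B)\,E_qh\Big)^2\le\frac1{\lfloor N/k\rfloor}.$$

**Proof of Theorem 1.**

*Part 1.* Since $c<\kappa$, there is a dyadic $u>G_\rho^{-1}(\alpha)$ with $G_q(u)\ge c$. Then $G_\rho(u)<\alpha$. Choose $\epsilon\in(0,(q-\rho)/2]$ such that $\alpha':=G_{\rho+\epsilon}(u)<\alpha$. These choices do not depend on $f$ or $N$.

Fix $f\in\mathcal F$, and take $s,V,e$ from Lemma 1. The set $A=\{x: cg(x)>\mu\}$ is increasing. Suppose that $P_s(A)>\alpha'$. Since $\alpha'\ge G_s(u)$, Lemma 2 gives $P_q(A)\ge c$. But then

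$$\mu=E_qg\ge c\min_{x\in A}g(x)>\mu,$$

a contradiction. Hence $P_s(A)\le\alpha'$, and

$$\mathbb P\big(c\hat\mu-C/\sqrt N>\mu\big)\le\mathbb P(V\in A)+\mathbb P\big(ce>C/\sqrt N\big)\le\alpha'+K_\epsilon/C^2 .$$

Take $C^2=K_\epsilon/(\alpha-\alpha')$.

*Part 2.* Choose a dyadic $u$ slightly below $G_\rho^{-1}(a)$, so that $B=B_u\subseteq\{0,1\}^k$ satisfies

$$P_\rho(B)\ge a,\qquad P_q(B)\le\Psi(a)+t/2 .$$

Fix $f\in\mathcal F$, draw $J$ as in Lemma 4, and define

$$f^J_i(x)=f_i(x)\,1_B(x_J).$$

Each $f^J$ belongs to $\mathcal F$. Consider the events

$$\mathcal E_1=\{\mathrm{LB}(X,f(X),\omega)>\Psi(a)\mu(f)+t\},\qquad\mathcal E_2=\{X_J\in B\},$$

$$\mathcal E_3=\{\mu(f^J)\le P_q(B)\mu(f)+t/2\}.$$

On $\mathcal E_2$, the models $f$ and $f^J$ produce the same data. So on the intersection of the three events, the bound computed under $f^J$ exceeds $\mu(f^J)$. Averaging the validity requirement over $J$ gives

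$$\mathbb P(\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3)\le\alpha+o(1).$$

The event $\mathcal E_1$ is determined by $(X,\omega)$, so part 1 of Lemma 4 gives $\mathbb P(\mathcal E_1\cap\mathcal E_2)\ge a\,\mathbb P(\mathcal E_1)-o(1)$. Part 2 of that lemma, with $h=\bar f$, gives $\mathbb P(\mathcal E_3)=1-o(1)$. Thus $a\,\mathbb P(\mathcal E_1)\le\alpha+o(1)$, and every $o(1)$ term is uniform in $f$. ∎

**Proof of Corollary 1.** By (2), the bound in part 1 of Theorem 1 certifies the fraction $c$, for any $c\in(0,\kappa)$. If $c>\kappa$, choose $a\in(\alpha,1)$ and $t>0$ with $\Psi(a)+2t<c$. Part 2, applied to $f\equiv1$, gives

$$\liminf_{N\to\infty}\mathbb P(\mathrm{LB}<c-t)\ge1-\alpha/a>0.$$

So $c$ is not certified. A consistent sequence would certify the fraction 1. ∎

**Proof of Theorem 2.**

*Part 1.* By Lemma 1, the event $\hat\mu-t>\bar Y'$ implies that $g(V)>g(V')$ or $e-e'>t$. The function $r$ increases in its first argument and decreases in its second. Lemma 3 and Chebyshev's inequality therefore give

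$$\mathbb P(\hat\mu-t>\bar Y')\le r(\rho+\epsilon,q-\epsilon)+\frac{4K_\epsilon}{Nt^2}.$$

For the first claim, take $\epsilon=t=N^{-1/4}$ with $N$ large. For the second, fix $\epsilon$ such that $\alpha':=r(\rho+\epsilon,q-\epsilon)<\alpha$. Then take $t=C/\sqrt N$ with $C^2=4K_\epsilon/(\alpha-\alpha')$.

*Part 2.* Fix $k$, draw $J$ as in Lemma 4, and let $f_i^J(x)=v(x_J)$ for all $i$. This model belongs to $\mathcal F$. Every observed outcome equals $v(X_J)$, and $\bar Y'=v(X'_J)$.

Constant models belong to $\mathcal F_\eta$. By consistency, with probability tending to one,

$$\mathrm{LB}\big(X,(y,\ldots,y),\omega\big)>y-2^{-k}\qquad\text{for all } 2^k \text{ values } y \text{ of } v .$$

On this event, the prediction bound fails whenever $v(X_J)>v(X'_J)$.

By Lemma 4, the law of $(X_J,X'_J)$ tends to $P_\rho\times P_q$. We have $v(X_J)>v(X'_J)$ exactly when the two vectors differ and $X_J$ has a one at the first coordinate where they do. The limiting probability of this is

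$$r(\rho,q)\Big(1-\big[\rho q+(1-\rho)(1-q)\big]^k\Big).$$

The supremum over $f$ is at least the average over $J$. Letting $k\to\infty$ finishes the proof. ∎

**Proof of Theorem 3.**

*Part 1.* For $f\in\mathcal F(\delta)$, the function $g$ in (3) satisfies $0\le\Delta_lg\le\delta$ for every $l$. Take $s,V,e$ from Lemma 1, and let $\tau=4(q-\rho)$. Then $\tau\le8(q-s)$, so Hoeffding's lemma gives

$$\log(1-s+se^z)\le sz+z^2/8\le qz\qquad\text{for }0\le z\le\tau .$$

Apply this with $z=\tau\Delta_1g/\delta$, holding $x_2,\ldots,x_N$ fixed:

$$E_{x_1\sim P_s}\exp(\tau g/\delta)\le\exp\big(\tau\,E_{x_1\sim P_q}[g]/\delta\big).$$

The averaged function again has increments in $[0,\delta]$. Repeating the step for every coordinate gives $E_s\exp(\tau g/\delta)\le\exp(\tau\mu/\delta)$. Hence

$$\mathbb P\big(g(V)>\mu+\delta\log(2/\alpha)/\tau\big)\le\alpha/2 .$$

Chebyshev's inequality gives $\mathbb P\big(e>\sqrt{2K_\epsilon/(\alpha N)}\big)\le\alpha/2$. Since $\hat\mu\le g(V)+e$, the bound is valid.

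*Part 2.* Fix $B=B_u$ with $a:=P_\rho(B)\in(\alpha,1)$. Let $f_i\equiv\delta_N$ and $f_i^J(x)=\delta_N1_B(x_J)$. Then $f^J\in\mathcal F(\delta_N)$ and $\mu(f^J)=\delta_NP_q(B)$. The two models produce the same data when $X_J\in B$. As in part 2 of Theorem 1,

$$\mathbb P_f\big(\mathrm{LB}>\delta_NP_q(B)\big)\le\alpha/a+o(1).$$

Since $f\in\mathcal F_\eta$, the shortfall is at least $(1-\alpha/a-o(1))(1-P_q(B))\,\delta_N$. ∎

### A.1 Proof of Lemmas 1–4

**Proof of Lemma 1.** Let $U_1,\ldots,U_N$ be independent and uniform on $[0,1]$, and let $X_j^s=1\{U_j\le s\}$. For $a\in\{\rho,q\}$, let $w_i^a$ be the weight in (1) with $(\rho,X)$ replaced by $(a,X^a)$. It has mean one and is at most $W$. For $s\in(0,1)$, define

$$F_i=f_i(X^a_{\eta_i},X^s_{-\eta_i}),\qquad S(a,s)=\frac1N\sum_iw_i^aF_i,\qquad M(s)=E_sg .$$

We first show that

$$\mathbb E\big(S(a,s)-g(X^s)\big)^2\le\frac{DW}N\Big(1+\frac{M'(s)}4\Big). \tag{6}$$

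Let $Q_i$ be the operator that subtracts the conditional expectation given $U_{-\eta_i}$. The $Q_i$ are commuting orthogonal projections on $L^2$. Since $w_i^a$ is a likelihood ratio, $\mathbb E[w_i^aF_i\mid U_{-\eta_i}]=g_i(X^s)$. Therefore

$$S(a,s)-g(X^s)=\frac1N\sum_ie_i,\qquad e_i=Q_i(w_i^aF_i).$$

We bound $\sum_{i,j}\mathbb Ee_ie_j$ in two parts.

*Overlapping pairs.* We have $\mathbb Ee_i^2\le\mathbb E(w_i^a)^2\le W$. There are at most $ND$ ordered pairs with $\eta_i\cap\eta_j\ne\emptyset$, so they contribute at most $NDW$.

*Disjoint pairs.* Since $e_i=Q_ie_i$ and the projections commute,

$$\mathbb Ee_ie_j=\mathbb E\big[(Q_je_i)(Q_ie_j)\big]\le\tfrac12\|Q_je_i\|_2^2+\tfrac12\|Q_ie_j\|_2^2 .$$

For $l\notin\eta_i$, write $\Delta_lF_i$ for $\Delta_lf_i$ evaluated at $(X^a_{\eta_i},X^s_{-\eta_i})$. It lies in $[0,1]$ by Assumption 1. If $\eta_i\cap\eta_j=\emptyset$, the Efron–Stein inequality gives

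$$\|Q_je_i\|_2^2\le\|Q_j(w_i^aF_i)\|_2^2\le s(1-s)\sum_{l\in\eta_j}\mathbb E\big[(w_i^a\Delta_lF_i)^2\big]\le\frac W4\sum_{l\in\eta_j}\mathbb E\big[w_i^a\Delta_lF_i\big].$$

The last expectation equals $E_s\Delta_lg_i$, which is nonnegative. Each $l$ lies in at most $D$ neighborhoods. Also $\sum_lE_s\Delta_lg_i=\frac d{ds}E_sg_i$, by the Margulis–Russo formula (O'Donnell, 2014). Summing over $j$ and then $i$, the disjoint pairs contribute at most $NDWM'(s)/4$. This proves (6).

The polynomial $M$ takes values in $[0,1]$. By the mean value theorem, there exist $s\in(\rho,\rho+\epsilon)$ and $s'\in(q-\epsilon,q)$ at which $M'\le1/\epsilon$.

Realize the experiment as $X=X^\rho$. Monotonicity gives $\hat\mu=S(\rho,\rho)\le S(\rho,s)$. Take $V=X^s$ and $e=S(\rho,s)-g(V)$.

Now use an independent copy of the uniform variables, and realize the rollout as $X'=X^q$. Since $w_i^q=1$, we have $\bar Y'=S(q,q)\ge S(q,s')$. Take $V'=X^{s'}$ and $e'=S(q,s')-g(V')$. The bounds on the second moments follow from (6). ∎

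The next two proofs use the following classical results. By *level $m$* we mean the set of points of $\{0,1\}^n$ with exactly $m$ ones.

**Theorem 6** (Kruskal, 1963; Katona, 1968). *Let $m<m'\le n$. Among subsets of level $m$ of a given size, the number of points of level $m'$ lying above some member is minimized by the subset with the largest values of $v$.*

**Theorem 7** (biased Erdős–Ko–Rado theorem; Ahlswede and Katona, 1977; Friedgut, 2008). *Let $\mathcal A$ be a family of nonempty subsets of a finite set, no two of which are disjoint. Let $r\le1/2$. A random subset that includes each element independently with probability $r$ belongs to $\mathcal A$ with probability at most $r$.*

**Proof of Lemma 2.** The case $u=1$ is trivial. Otherwise, take a dyadic $u'\in(u,1)$ and let $B=B_{u'}\subseteq\{0,1\}^k$. Then $P_s(A)>P_s(B)$.

Regard $A$ and $B$ as subsets of $\{0,1\}^n$ by adding irrelevant coordinates. Let $A^{(m)}$ and $B^{(m)}$ be their intersections with level $m$. Put $m=\lfloor sn\rfloor$ and $m'=\lfloor s'n\rfloor$. As $n\to\infty$, the densities of $A$ and $B$ in these levels converge to their probabilities under $P_s$ and $P_{s'}$. In particular, $|A^{(m)}|\ge|B^{(m)}|$ for large $n$.

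The set $B^{(m)}$ consists of the points of level $m$ with the largest values of $v$. Once $m\ge k$, every point of $B^{(m')}$ lies above a point of $B^{(m)}$, since we can delete $m'-m$ ones outside the first $k$ coordinates. As $A$ is increasing, Theorem 6 gives $|A^{(m')}|\ge|B^{(m')}|$. Letting $n\to\infty$ yields $P_{s'}(A)\ge G_{s'}(u')$. Finally, let $u'$ decrease to $u$. ∎

**Proof of Lemma 3.** Condition on the set $S$ of coordinates where $V$ and $V'$ differ, and on their common values outside $S$. The set $T=\{j\in S:V_j=1\}$ then includes each element of $S$ independently with probability $r(s,s')<1/2$. Within $S$, the ones of $V'$ form $S\setminus T$.

Regard $g$ as a function of subsets of $S$, and let $\mathcal A=\{T: g(T)>g(S\setminus T)\}$. The empty set is not in $\mathcal A$. If $T_1,T_2\in\mathcal A$ were disjoint, monotonicity would give

$$g(T_1)>g(S\setminus T_1)\ge g(T_2)>g(S\setminus T_2)\ge g(T_1),$$

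which is impossible. By Theorem 7, the conditional probability that $T\in\mathcal A$ is at most $r(s,s')$. ∎

**Proof of Lemma 4.** For part 1, sampling $k$ units with and without replacement differ by at most $k^2/N$ in total variation. Sampling with replacement gives the law $P_{\bar X}$, which is within $k|\bar X-\rho|$ of $P_\rho$.

For part 2, cut a random permutation of the units into $\lfloor N/k\rfloor$ disjoint $k$-tuples, each distributed as $J$. The corresponding functions $1_B(x_J)-P_q(B)$ are orthogonal in $L^2(P_q)$ and have norm at most one. By Bessel's inequality, their squared inner products with $h$ sum to at most one. Averaging over the permutation gives the claim. ∎

## B Proof of Theorems 4 and 5

We write $\mathrm{KL}$ for relative entropy, and $\mathrm{kl}(a,b)$ for the relative entropy of Bernoulli($a$) with respect to Bernoulli($b$). The proof of Theorem 4 uses the conditioning device of Marton (1986) and the argument behind Shearer's inequality (Chung et al., 1986).

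**Proof of Theorem 4.**

*Validity.* Fix $f\in\mathcal F$, and let $\mathcal E=\{\mathrm{LB}^{\rm ego}>\mu\}$. If $\mu+m^{-1/2}\ge1$, this event is empty. Otherwise, let

$$A=\{x:\bar f(x)\le\mu+m^{-1/2}\}.$$

Markov's inequality gives $P_q(A)\ge m^{-1/2}/(\mu+m^{-1/2})\ge m^{-1/2}$. So the law $\nu=P_q(\cdot\mid A)$ satisfies

$$\mathrm{KL}(\nu\,\|\,P_q)\le\tfrac12\log m .$$

Let $\tilde{\mathbb P}$ describe the same experiment with $V$ drawn from $\nu$. We show that $\mathcal E$ is unlikely under $\tilde{\mathbb P}$, and that the two experiments are close.

Since $X\le V$, we have $Y_{I_t}\le f_{I_t}(V)$. Given $V$, the variables $f_{I_t}(V)$ are independent, lie in $[0,1]$, and have mean $\bar f(V)$. Under $\tilde{\mathbb P}$, this mean is at most $\mu+m^{-1/2}$. Hoeffding's inequality gives

$$\tilde{\mathbb P}(\mathcal E)\le\exp\big(-2(\lambda-1)^2\big)=\alpha/2. \tag{7}$$

Next, define

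$$d_j=\mathbb E_\nu\,\mathrm{kl}\big(\nu(V_j=1\mid V_1,\ldots,V_{j-1}),\,q\big).$$

By the chain rule, $\sum_jd_j=\mathrm{KL}(\nu\,\|\,P_q)$. For a fixed set $H$, the chain rule also expresses the relative entropy between the two laws of $V_H$ as a sum over $j\in H$. Its $j$th term conditions only on the earlier coordinates that lie in $H$. By convexity of $\mathrm{kl}(\cdot,q)$, that term is at most $d_j$.

The sample $I=(I_1,\ldots,I_m)$ is independent of $V$ and has the same law in both experiments. Also $\mathbb P(j\in H)\le mD/N$ for every $j$. Hence the relative entropy of the law of $(I,V_H)$ under $\tilde{\mathbb P}$, with respect to its law under $\mathbb P$, is at most

$$\frac{mD}N\sum_jd_j\le\frac{mD\log m}{2N}\le\frac\alpha8. \tag{8}$$

The event $\mathcal E$ is determined by $(I,V_H)$. Write $p=\mathbb P(\mathcal E)$ and $\tilde p=\tilde{\mathbb P}(\mathcal E)$. By (8) and the data processing inequality, $\mathrm{kl}(\tilde p,p)\le\alpha/8$.

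Suppose that $p>\alpha$. Then (7) gives $\tilde p<p/2$. The second derivative of $\mathrm{kl}(\cdot,p)$ is at least $1/p$ on $(0,p)$, so

$$\mathrm{kl}(\tilde p,p)\ge\frac{(p-\tilde p)^2}{2p}>\frac p8>\frac\alpha8 .$$

This is a contradiction, and therefore $p\le\alpha$.

*Shortfall.* If $f\in\mathcal F_\eta$, then $Y_{I_t}=f_{I_t}(V)$. The sample average has mean $\mu$ and variance at most $\frac1{4m}+\frac D{4N}$. The condition on $m$ implies $D/N\le1/m$, so this variance is less than $1/m$. The shortfall is thus at most $(\lambda+1)/\sqrt m$. ∎

**Proof of Theorem 5.** Let

$$\beta=\frac{1/2-\alpha}2,\qquad\ell=\log\frac1{1-q},\qquad\gamma=8\ell\log\frac1\beta .$$

Below, "large $n$" and all $o(1)$ terms depend only on $q$ and $\alpha$. We consider two cases for the design.

*Case 1: $\mathbb P(\bar X\ge\gamma/\log n)\ge1/2$.* Let $k=\lfloor(\log n)/(4\ell)\rfloor$. For large $n$, we have $(\log n)/(8\ell)\le k\le N$. Draw $J$ as in Lemma 4, and let

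$$f_i^J(x)=\max_{j\in J}x_j\qquad\text{for all } i.$$

Then $f^J\in\mathcal F$, and $\mu(f^J)=1-(1-q)^k\le1-n^{-1/4}$.

Given $(X,\omega)$ with $\bar X\ge\gamma/\log n$, the probability that $J$ contains no treated unit is at most

$$(1-\bar X)^k\le\exp(-k\gamma/\log n)\le\beta .$$

If $J$ contains a treated unit, every outcome under $f^J$ equals one. Let $\mathrm{LB}_1$ be the bound computed from such outcomes. Averaging the validity requirement over $J$ gives

$$\mathbb P\big(\bar X\ge\gamma/\log n,\ \mathrm{LB}_1>1-n^{-1/4}\big)\le\alpha+\beta .$$

Therefore $\mathbb P(\mathrm{LB}_1\le1-n^{-1/4})\ge1/2-\alpha-\beta=\beta$. The model $f\equiv1$ belongs to $\mathcal F_\eta$, so the shortfall is at least

$$\beta n^{-1/4}\ge\beta\sqrt{(\log n)/n}.$$

*Case 2: $\mathbb P(\bar X<\gamma/\log n)>1/2$.* Call a block *active* if at least a fraction $q/2$ of its units are treated. Let $p_0$ be the probability that a block is active under $P_q$. Its expected treated fraction is $q$, so $q\le p_0+q/2$, and hence $p_0\ge q/2$.

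Let $T$ be the number of active blocks in the experiment. Since $Tq/2\le n\bar X$, we have

$$\mathbb P(T<m)>1/2,\qquad\text{where } m=\frac{2\gamma n}{q\log n}.$$

Let $h=\beta/\sqrt{2m}$. Give the blocks independent Bernoulli($\pi$) labels $\zeta_1,\ldots,\zeta_n$, with average $\bar\zeta$. Let each unit's outcome equal the label of its block if that block is active, and zero otherwise. This model belongs to $\mathcal F_\eta$, and $\mu=p_0\bar\zeta$.

Let $\mathbb P_0$ and $\mathbb P_1$ be the joint laws of the labels and the experiment for $\pi=1/2$ and $\pi=1/2+h$. Under either law, Chebyshev's inequality gives

$$\mathbb P\big(|\bar\zeta-\pi|>h/4\big)\le\frac4{nh^2}=\frac{8m}{\beta^2n}=o(1). \tag{9}$$

Consider the event

$$\mathcal E=\{T<m,\ \mathrm{LB}\le p_0(1/2+h/4)\}.$$

By validity and (9), $\mathbb P_0(\mathcal E)\ge1/2-\alpha-o(1)=2\beta-o(1)$.

Given $(X,\omega)$ with $T<m$, the outcomes reveal fewer than $m$ labels. Since $\mathrm{kl}(1/2+h,1/2)\le4h^2$, Pinsker's inequality bounds the total variation distance between the two conditional laws of the outcomes by $\sqrt{2mh^2}=\beta$. Hence $\mathbb P_1(\mathcal E)\ge\beta-o(1)$.

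By (9), we have $\mu\ge p_0(1/2+3h/4)$ with $\mathbb P_1$-probability $1-o(1)$. When $\mathcal E$ also occurs, $\mu-\mathrm{LB}\ge p_0h/2\ge qh/4$. The shortfall is at least the average of $(\mu-\mathrm{LB})_+$ under $\mathbb P_1$, which for large $n$ is at least

$$\frac{\beta qh}8=\frac{\beta^2q^{3/2}}{16\sqrt\gamma}\sqrt{\frac{\log n}n}.$$

Taking $c$ to be the smaller of the constants in the two cases proves the theorem. ∎
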